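\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\len}{\mathrm{len}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{The Limits of Online Latency Minimization in Wireless Distributed Computing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In online task assignment, a scheduler repeatedly maps the $N$ tasks of a task graph to $M$ devices and observes the execution and transmission delays that it incurs. For additive costs such as energy, regret polynomial in $N$ and $M$ is achievable in every environment. We prove that no such guarantee exists for end-to-end latency, even approximately. Our main theorem shows that an algorithm with polynomial regret must lose a factor $N^{\Omega(1)}$ against the best fixed assignment. This holds on trees, with $M=N$, free communication, independent and identically distributed frames, and unlimited computation. For exact regret, we determine the minimax rate of every task graph: up to factors depending only on the graph, it is $\min\{T,\sqrt{M^bT}\}$, where $b$ is the size of the largest stage between synchronization points. On deeper graphs, with placement constraints or sufficiently many devices, even a constant ratio needs $M^{N^{\Omega(1/\log\log N)}}$ frames. On the positive side, ratio $M^2$ is achievable with polynomial regret on every task graph.
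\end{abstract}

\section{Introduction}
Wireless distributed computing spreads an application over nearby devices whose speeds and links change unpredictably. Kao, Wright, Krishnamachari and Bai \cite{kao} modeled the resulting assignment problem as an adversarial bandit. Although there are $M^N$ assignments, their algorithm MABSTA approaches the best one after polynomially many data frames, whatever the environment does. They name two performance metrics, energy and latency. These behave differently.

\noindent\textbf{Energy is a sum}: Every execution and every transmission contributes to it. This is the objective that MABSTA optimizes.

\noindent\textbf{Latency is a maximum of sums}: Parallel branches overlap in time, so a frame finishes when its slowest path finishes. This overlap is a main reason to distribute an application. Latency can be optimized from a known profile on trees \cite{hermes}, but the online guarantee of \cite{kao} applies to it only when nothing runs in parallel.

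We ask whether latency can also be learned in polynomially many frames without assumptions on the environment. The answer is no.

\subsection{Why approximation?}
A lower bound on exact regret would not settle the question. Such a bound can come from a hidden assignment that is only slightly better than the rest, and a designer would readily accept twice the optimal latency in return for fast learning. We therefore let the learner compete with $\alpha$ times the optimum and ask how large $\alpha$ must be. Our lower bounds concern information alone and use no complexity assumption.

\subsection{Contributions}
\noindent\textbf{The exact regret rate of every task graph:} One graph parameter determines the minimax dependence on $M$ and $T$ (Theorem~\ref{th:exact}). On a tree whose final task has two or more inputs, the optimal rate is that of treating all $M^N$ assignments as unrelated arms.

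\noindent\textbf{Polynomial regret forces a polynomial ratio:} This is our main result (Theorem~\ref{th:tree}). It holds on instances whose additive version is just $N$ separate $M$-armed bandits. For deeper graphs we obtain far longer learning times under additional conditions (Theorem~\ref{th:deep}).

\noindent\textbf{Ratios that can be achieved:} Minimizing the additive cost gives a polynomial ratio, so the lower bound is tight up to the exponent. A probing algorithm gives ratio $M^2$, independent of the graph (Theorem~\ref{th:upper}).

\section{Background on Combinatorial Bandits}
With $K$ unrelated arms, the minimax regret over $T\ge K$ rounds has order $\sqrt{KT}$ \cite{auer,abl}. Additive structure helps greatly. We use the following theorem of Audibert \emph{et al.} \cite{abl}. Let the actions be any family of $p$-element subsets of $n$ coordinates. Let an adversary give each coordinate a loss in $[0,1]$, and let the learner observe and pay the losses of the coordinates it selects (semi-bandit feedback). Then some algorithm has regret
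\begin{equation}
O(\sqrt{pnT}).\label{eq:abl}
\end{equation}
Online shortest path problems \cite{maiti} are also additive, since the learner pays for one path of its own choice.

Monotone nonlinear objectives admit polynomial regret when the outcomes are stationary and mutually independent \cite{wchen,agarwal}. A stochastic problem of selecting paths to minimize the longest one is studied in \cite{aoki}. However, shared workloads and interference can make delays dependent.

Two works on dependent outcomes are closest to ours. Simchowitz \emph{et al.} \cite{sjr} consider the maximum of $k$ selected arms. They hide one correlated subset among independent ones, which forces exhaustive search even with semi-bandit feedback. The advantage of that subset is exponentially small in $k$, and they ask whether high-order dependence must always have so little effect. Chen \emph{et al.} \cite{chw} find the minimax regret for a nonlinear function of a sum under aggregate feedback. Both works concern exact regret. Theorem~\ref{th:exact} adapts the hiding device of \cite{sjr} to arbitrary task graphs. Theorems~\ref{th:tree} and \ref{th:deep} show that, for a maximum of sums, the hidden advantage can be an unbounded factor. We know of no earlier inapproximability theorem for learning latency from this feedback.

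Our constructions borrow several tools. Masking by a random polynomial comes from secret sharing \cite{shamir}, and Lemma~\ref{lm:mask} is the orthogonality argument used for statistical queries \cite{blum}. The consistency tests are in the spirit of low-degree testing \cite{rs}, with a pruning step familiar from incidence geometry \cite{gk}. Theorem~\ref{th:deep} uses the sum-check protocol \cite{lfkn} for inner products \cite{aw}. Writing an interactive proof as alternating maxima and sums is an idea of \cite{ar,cglrr}, where it yields computational reductions.

\section{Problem Formulation}
Let $G=(\mathcal V,\cE)$ be a directed acyclic graph on $N$ tasks, and let there be $M\ge2$ devices. A \emph{frame} specifies an execution delay $C_i^{(j)}\in[0,1]$ for each task $i$ and device $j$. It also specifies a transmission delay $C_{ii'}^{(jj')}\in[0,1]$ for each edge $(i,i')$ and device pair $(j,j')$. The latency of an assignment $x\in[M]^N$ is
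\[
L(x)=\max_{Q}\Big(\sum_{i\in Q}C_i^{(x_i)}+\sum_{(i,i')\in Q}C_{ii'}^{(x_ix_{i'})}\Big)\le 2N,
\]
where $Q$ ranges over directed paths.

An adversary fixes $T$ frames in advance, with latency functions $L_1,\dots,L_T$. For frame $t$ the learner picks $x^t$, possibly at random, from a known feasible set $\cF$. It then observes the $N+|\cE|$ individual delays of $x^t$. This is the feedback of \cite{kao}. Unless stated otherwise, $\cF=[M]^N$. For $\alpha\ge1$, the $\alpha$-regret \cite{kkl} is
\[
\E\sum_{t=1}^T L_t(x^t)-\alpha\min_{x\in\cF}\sum_{t=1}^T L_t(x).
\]
We write $R_\alpha$ for its minimax value over all learners, efficient or not. A regret bound is \emph{polynomial} if it has the form $(NM)^CT^{1-\delta}$ for constants $C,\delta>0$. Logarithms written $\log$ have base $2$.

If all delays were revealed after each frame, exponential weights would give $1$-regret $O(N\sqrt{TN\log M})$. The lower bounds below are therefore due to the feedback.

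\section{Exact Latency Regret}
Add to $G$ a virtual source, joined to all tasks without predecessors, and a virtual sink, joined from all tasks without successors. A \emph{barrier} is a vertex that lies on every source-to-sink path. The barriers, which include the two virtual vertices, occur in the same order on all such paths. A \emph{stage} is the union of all paths between two consecutive barriers. Let $b=b(G)$ be the largest number of real tasks in a stage, counting its ends.

\begin{theorem}\label{th:exact}
For every task graph $G$ there is $c_G>0$ such that, for all $M\ge2$ and $T\ge1$,
\[
c_G\le \frac{R_1}{\min\{T,\sqrt{M^{b}T}\}}\le O(N^2).
\]
If $G$ consists of two chains of equal length joined at a final task, then also $R_1\ge\Omega(N^{-1/2})\min\{T,\sqrt{M^{N-1}T}\}$.
\end{theorem}

All theorems are proved in the appendices. A chain with $N\ge2$ has $b=2$, which recovers the additive rate $M\sqrt T$. A tree whose final task has at least two inputs has $b=N$. The second statement excludes polynomial exact regret even for two devices.

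\section{Approximate Latency Regret}
\subsection{Tree-structure Task Graphs}
\begin{theorem}\label{th:tree}
There is an absolute constant $c>0$ with the following property. Let $\alpha\ge1$, and let the integers $k\ge1$ and $M\ge N$ satisfy
\begin{equation}
k^2\log(2\alpha k)\le c\log N.\label{eq:cond}
\end{equation}
Then there is a tree on $N$ tasks, made of parallel chains joined at a final task, on which
\[
R_\alpha\ge T/M\qquad\text{for all }T\le M^k.
\]
The hard frames are independent and identically distributed, with execution delays in $\{0,1\}$ and no transmission delays.
\end{theorem}

The gap is multiplicative. On the hard distribution, the expected latency of the learner is at least $3\alpha$ times that of the best assignment.

\begin{corollary}\label{co:main}
Suppose an algorithm has $\alpha(N)$-regret at most $(NM)^CT^{1-\delta}$ on all trees with $M=N$. Then $\alpha(N)\ge N^{\varepsilon}$ for all large $N$, where $\varepsilon=\varepsilon(C,\delta)>0$.
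\end{corollary}
\begin{proof}
Fix an integer $k>(2C+1)/\delta$ and let $T=N^k$. Then $T/N>N^{2C}T^{1-\delta}$, so (\ref{eq:cond}) must fail. Hence $2k\alpha(N)>N^{c/k^2}$.
\end{proof}

The proof of Theorem~\ref{th:tree} mixes two kinds of frames. Test frames penalize assignments that lack a certain linear structure. Coding frames penalize assignments that have it, by slowing many tasks of one chain together. One structured assignment is secretly exempt from the second penalty, and the observations carry almost no information about which one it is.

\subsection{More General Task Graphs}
Nesting series and parallel composition makes $k$ much larger.

\begin{theorem}\label{th:deep}
There is an absolute constant $c>0$ with the following property. Let $\alpha\ge1$, and let the integers $k\ge2$ and $N$ satisfy $\log k\cdot\log(2\alpha\log k)\le c\log N$. In each setting below, there is an instance with $N$ tasks on which $R_\alpha\ge T/4$ for all $T\le M^k$.

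(a) $M\ge N$, the graph is series-parallel, there are no transmission delays, and $\cF$ is a suitable known subset of $[M]^N$.

(b) $M\ge2^N$ and $\cF=[M]^N$.
\end{theorem}

In these settings, any constant or polylogarithmic ratio needs $M^{N^{\Omega(1/\log\log N)}}$ frames. By (\ref{eq:abl}), additive costs have polynomial regret in both.

\subsection{Achievable Ratios}
Let $\kappa$ be the least number of paths that cover all tasks and edges. Always $\kappa\le N+|\cE|$, and $\kappa\le N$ for a tree.

\begin{theorem}\label{th:upper}
(a) For every $G$ and $\cF$, we have $R_\kappa\le O((N+|\cE|)M\sqrt T)$.

(b) Let $\cF=[M]^N$. Let $\alpha=M^2$, or $\alpha=M$ if there are no transmission delays. On every $G$, a suitably tuned Algorithm~\ref{alg} has $\alpha$-regret at most $O(N(\alpha^2N\ln M)^{1/3}T^{2/3})$.
\end{theorem}

\begin{algorithm}[t]
\caption{Partial-latency probing $(\gamma,\theta)$}\label{alg}
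\begin{algorithmic}[1]
\For{$t=1,\dots,T$}
\State $p_t(x)\propto\exp(-\theta\sum_{s<t}\hat L_s(x))$ for $x\in[M]^N$
\If{a coin of bias $\gamma$ shows heads}
\State Play a uniformly random assignment.
\State For each $x$, compute its latency $L'(x)$ with every unobserved delay replaced by $0$.
\State $\hat L_t\gets L'/\gamma$
\Else
\State Play $x^t\sim p_t$ and set $\hat L_t\gets0$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Part (a) and Corollary~\ref{co:main} show that, for $M=N$, a ratio $N^{\Theta(1)}$ is necessary and sufficient for polynomial regret. Part (b) shows that the number of devices in Theorem~\ref{th:tree} must grow with $\alpha$. We make no claim that Algorithm~\ref{alg} is computationally efficient.

\section{Implications for Wireless Device Networks}
\subsection{Mobile Cloud Computing}
With one handset and one server, exact latency minimization can take exponentially many frames. A factor of $4$ is attainable in polynomially many frames for every application.

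\subsection{Fog and IoT Networks}
With many devices, no scheduler can promise both a small ratio and fast learning in all environments. Our hard distributions are algebraic and are not meant to resemble measured traces. They show that such a promise needs richer feedback or an assumption on how delays depend on one another within a frame. Stationarity over time is not enough.

\section{Conclusion}
The polynomial regret available for additive task assignment does not extend to latency. Exact regret is governed by the largest stage of the graph, and polynomial regret costs a polynomial factor already on trees. Three questions remain open. We have not determined the best exponent in Corollary~\ref{co:main}. We do not know whether Theorem~\ref{th:deep} holds with $M=N$ and $\cF=[M]^N$ together. We also do not know the best ratio when every parallel branch is a single task.

\appendices
\section{Proof of Theorem \ref{th:exact}}
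Let $B$ be a set of tasks, and give each $v\in B$ a sign $\xi_v\in\{\pm1\}$. A \emph{rule} makes each execution delay a function of the sign of its task, and each transmission delay a function of the signs of its endpoints. Tasks outside $B$ have no sign. Let $\ell(\xi)$ be the resulting latency, and put $\Delta=\E[\ell(\xi)\prod_{v\in B}\xi_v]$ for uniform $\xi$.

\subsection{Proof of lemmas}
\begin{lemma}\label{lm:parity}
For every rule, $R_1\ge\frac{|\Delta|}{16}\min\{T,\sqrt{M^{|B|}T}\}$.
\end{lemma}
\begin{proof}
Assume $\Delta\ne0$. Let $K=M^{|B|}\ge2$ and $\epsilon=\frac14\min\{1,\sqrt{K/T}\}$. In each frame, draw a sign $\xi_v(j)$ for every $v\in B$ and device $j$, and apply the rule to the signs of the devices used. Under $P_0$ all signs are independent and uniform. For $y\in[M]^B$, let $P_y$ have density $1-\epsilon\,\mathrm{sign}(\Delta)\prod_v\xi_v(y_v)$ with respect to $P_0$.

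Under $P_y$, an assignment that differs from $y$ somewhere on $B$ sees uniform signs. One that agrees with $y$ has mean latency lower by $\epsilon|\Delta|$. For such an assignment, the Kullback--Leibler divergence from the $P_0$ law of its signs to their $P_y$ law is $-\frac12\ln(1-\epsilon^2)\le\epsilon^2$.

Let $n_y$ count the frames in which the learner agrees with $y$ on $B$, so that $\sum_yn_y=T$. The chain rule, Pinsker's inequality and concavity give
\[
\frac1K\sum_y\E_yn_y\le\frac TK+T\sqrt{\frac{\epsilon^2T}{2K}}\le\frac{3T}4.
\]
For some $y$, the expected regret is thus at least $\epsilon|\Delta|T/4$.
\end{proof}

\begin{lemma}\label{lm:kink}
If $B$ is the set of real tasks of a stage, some rule has $\Delta\ne0$.
\end{lemma}
\begin{proof}
Give each edge of the stage a table of delays, indexed by the signs of its real endpoints. The delay of a virtual edge is realized as execution delay of its real endpoint. All other delays are zero. We may use arbitrary positive entries and rescale at the end. If the stage is one edge, then $\ell$ is an arbitrary table and the claim is clear.

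Otherwise, let ``path'' mean a path between the two ends of the stage. No internal vertex lies on all paths, so there are two distinct paths $P,P'$ with no common internal vertex. If the ends are adjacent, take that edge and any other path. If not, apply Menger's theorem.

The length $\len(Q,\xi)$ of a path $Q$ is a linear form in the table entries. Let $\one$ be the all-ones sign vector. Let $U$ be the open set of positive tables such that:
\begin{itemize}
\item at $\xi=\one$, both $P$ and $P'$ are longer than all other paths;
\item every entry in which an endpoint outside $P\cup P'$ has sign $-1$ exceeds the sum of all entries on the edges of $P$ and $P'$.
\end{itemize}
The set $U$ meets the hyperplane $\mathcal H$ defined by $\len(P,\one)=\len(P',\one)$. Indeed, take a topological numbering $\pi$. Set the all-ones entry of an edge $(u,v)$ to $\pi(v)-\pi(u)$ on $P$ and $P'$, and to half of this elsewhere. Then make the entries named in the second condition large.

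Consider a hyperplane $\len(Q,\xi)=\len(Q',\xi)$ with $Q\ne Q'$. Comparing coefficients shows that it equals $\mathcal H$ only if $\{Q,Q'\}=\{P,P'\}$ and $\xi=\one$ on $P\cup P'$. Choose $f\in U\cap\mathcal H$ outside all the others, of which there are finitely many.

At $f$, the longest path is unique for every $\xi\ne\one$. The only possible tie is between $P$ and $P'$, with $\xi=\one$ on $P\cup P'$. In that case some other vertex has sign $-1$, and a path through it is longer than both. So near $f$, the value $\ell(\xi)$ is linear in the tables for each $\xi\ne\one$, while $\ell(\one)=\max\{\len(P,\one),\len(P',\one)\}$ is not. Therefore $\Delta$ is not linear near $f$, and cannot vanish identically.
\end{proof}

\subsection{Proof of Theorem \ref{th:exact}}
Lemmas~\ref{lm:parity} and \ref{lm:kink} give the general lower bound.

For the upper bound, suppose there are $p\le N+1$ stages. Charge the execution delay of each barrier to the stage that it ends. Latency is then the sum of $p$ stage latencies. Each lies in $[0,2N]$, depends on the devices of at most $b$ tasks, and can be computed from the feedback. Use one coordinate for each stage and each assignment of its tasks. Then (\ref{eq:abl}) with $n\le pM^b$ gives regret $O(N^2\sqrt{M^bT})$. The bound $2NT$ is trivial.

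For two chains of length $n$, let $B$ be their $2n$ tasks. Use execution delay $(1+\xi_v)/2$ on the first chain and $(1-\xi_v)/2$ on the second. Then $\ell$ is an affine function plus $\frac14|\sum_v\xi_v|$. For even $s$, we have $\E[\xi_1\xi_2|s+\xi_1+\xi_2|]=\one\{s=0\}$. When the other $2n-2$ signs sum to zero, their product is $(-1)^{n-1}$. Hence $|\Delta|=4^{-n}\binom{2n-2}{n-1}=\Omega(N^{-1/2})$, and Lemma~\ref{lm:parity} applies. \hfill$\square$

\section{Proof of Theorem \ref{th:tree}}
For a frame distribution $P$, let $P^x$ be the law of the feedback when $x$ is played. We write $\TV$ for total variation distance and $\langle\cdot,\cdot\rangle$ for the standard bilinear form over $\Fq$.

\subsection{Proof of lemmas}
\begin{lemma}\label{lm:hide}
Let $P_0$ and $P_y$, for $y$ in a finite set $Y$, be frame distributions such that:
\begin{enumerate}
\item[(i)] $\E_0L(x)\ge\lambda$ for all $x\in\cF$;
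\item[(ii)] for each $y$, some $x_y\in\cF$ has $\E_yL(x_y)\le\lambda/(4\alpha)$;
\item[(iii)] $|Y|^{-1}\sum_y\TV(P_y^x,P_0^x)\le\eta$ for all $x\in\cF$.
\end{enumerate}
Then $R_\alpha\ge\lambda T/2$ for all $T\le\lambda/(8N\eta)$.
\end{lemma}
\begin{proof}
Run the learner on independent frames from $P_0$ and from $P_y$, with the same internal randomness. Couple the feedback optimally as long as the two histories agree. They ever differ with probability at most $\sum_t\E_0\TV(P_y^{x^t},P_0^{x^t})$. The average of this over $y$ is at most $T\eta$.

The learner's total latency is a function of the history with values in $[0,2NT]$. By (i), for some $y$ its expectation under $P_y$ is at least $\lambda T-2NT^2\eta\ge3\lambda T/4$. By (ii), the best assignment has expected total latency at most $\lambda T/(4\alpha)$. So the $\alpha$-regret is at least $\lambda T/2$ on average over frame sequences, and hence on some fixed sequence.
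\end{proof}

\begin{lemma}\label{lm:mask}
Let $\zeta$ be uniform in a finite vector space over $\Fq$. Let $\phi_y$, $y\in Y$, be nonzero linear forms, no two of them proportional. Let $O$ be a function of $\zeta$ that lies in a set of at most $J$ values with probability at least $1-\delta$. On average over $y$, conditioning on $\phi_y(\zeta)\ne0$ changes the law of $O$ by at most $\sqrt{J/|Y|}+\delta$ in total variation.
\end{lemma}
\begin{proof}
The values $\phi_y(\zeta)$ are uniform and pairwise independent. So the functions $f_y=\frac q{q-1}\one\{\phi_y\ne0\}-1$ are orthogonal, and $|f_y|\le1$. Conditioning changes $\Pr(O=o)$ by $e_{y,o}=\E[f_y\one\{O=o\}]$. Bessel's inequality gives $\sum_ye_{y,o}^2\le\Pr(O=o)$. Hence the average of $|e_{y,o}|$ over $y$ is at most $\sqrt{\Pr(O=o)/|Y|}$. By Cauchy--Schwarz, the $J$ given values contribute at most $\sqrt{J/|Y|}$ in total. The others contribute at most $\delta$, since $|e_{y,o}|\le\Pr(O=o)$.
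\end{proof}

The next lemma concerns the building block of the tree. Set
\[
d=64k,\qquad A=\lceil64\alpha d\rceil,\qquad H=4A^2,
\]
and choose a prime $q\in[H^8,2H^8]$. For small enough $c$, condition (\ref{eq:cond}) gives $q^{6d^2}\le N$. Let $m=\lfloor\frac12\log_qM\rfloor$ and $M_0=q^{2m}$, so that $\sqrt M\le M_0\le M$. Label $M_0$ devices by the pairs $(w,u)\in\Fq^m\times\Fq^m$. Every other device copies the delays of device $(0,0)$ and can be ignored.

A \emph{block} has one chain for each pair $(\sigma,i)\in\Fq^d\times[2A]$. That chain consists of the $H$ tasks $(\sigma,i,\tau)$, where $\tau\in[H]\subset\Fq$. Let $\rho_\tau=(1,\tau,\dots,\tau^{d-1})$. When task $(\sigma,i,\tau)$ is placed on device $(w,u)$, it defines three objects in $\Fq^d\times\Fq^m$:
\begin{itemize}
\item its \emph{point} $(\sigma,u)$;
\item its \emph{direction} $(\rho_\tau,w)$;
\item its \emph{line} $\{(\sigma,u)+s(\rho_\tau,w):s\in\Fq\}$.
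\end{itemize}
A direction has first coordinate $1$, so the line determines the direction, and the direction determines $\tau$.

Fix an assignment of a block. Let $n_{\rm dir}$ and $n_{\rm line}$ be the numbers of distinct directions and lines of its tasks. Let $n(p)$ be the number of tasks with point $p$, and put $n_{\rm pt}=\sum_p\min\{1,n(p)/H\}$. Call the block \emph{regular} if
\[
n_{\rm dir}\le AH,\quad n_{\rm line}\le AHq^{d-1},\quad n_{\rm pt}\le Aq^d.
\]

\begin{lemma}\label{lm:struct}
In a regular block, some chain contains $A$ tasks whose labels $w$ span a space of dimension less than $2d$.
\end{lemma}
\begin{proof}
Call a point $p$ heavy if $n(p)\ge H$. There are at most $Aq^d$ heavy points, and at most $Hn_{\rm pt}\le AHq^d$ tasks have a point that is not heavy. Discard those tasks. The block had $2AHq^d$ tasks, so at least $AHq^d$ remain.

Group the remaining tasks into \emph{bundles}, according to their chain and their point. A point determines $\sigma$, so there are at most $2A\cdot Aq^d$ bundles. Repeatedly discard the tasks of any bundle that has fewer than $A$ tasks left, and the tasks of any line that is the line of fewer than $q/2$ remaining tasks. Each bundle and each line is emptied at most once. Thus fewer than
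\[
2A^2q^d\cdot A+AHq^{d-1}\cdot q/2=AHq^d
\]
tasks are discarded in this way, and some survive.

Let $S$ be the set of points of surviving tasks, so $|S|\le Aq^d$. Tasks with the same line have the same $\tau$, so at most $2A$ of them share a point. Therefore the line of any surviving task contains at least $q/(4A)$ points of $S$.

Suppose that the directions in every surviving bundle span dimension at least $2d$. For $j=0,\dots,2d$, we construct a set $S_j\subseteq S$ inside a coset of a $j$-dimensional subspace $U_j$. Let $S_0$ be a single point. For $j<2d$, every point of $S_j$ is the point of a surviving task whose direction lies outside $U_j$. One such direction $e$ serves at least $|S_j|/(AH)$ of these points. The lines through them in direction $e$ are disjoint, because $e\notin U_j$. Let $S_{j+1}$ consist of the points of $S$ on these lines, and let $U_{j+1}=U_j+\Fq e$. Then
\[
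|S_{j+1}|\ge\frac{|S_j|}{AH}\cdot\frac q{4A}=\frac{q}{H^2}|S_j|\ge q^{3/4}|S_j|.
\]
This gives $|S|\ge q^{3d/2}>Aq^d$, a contradiction.

So the directions of some surviving bundle span dimension less than $2d$, and so do their $w$-parts. That bundle has at least $A$ tasks, all in one chain.
\end{proof}

\subsection{Proof of Theorem \ref{th:tree}}
\emph{The tree.} Let $W=q^{4d^2}$. Take $2W$ blocks and join all their chains to one final task of delay zero. This uses $4AHq^{4d^2+d}+1\le q^{6d^2}\le N$ tasks. Add one-task chains of delay zero to reach $N$.

\emph{The frames.} Under $P_0$, a frame has one of four equally likely types. It is \emph{active} with the stated probability, and otherwise all its delays are zero. Each test concerns one uniformly random block. Delays not specified below are zero.

1) \emph{Direction test}, active with probability $q^{-m}$. Choose one of the $Hq^m$ possible directions uniformly. A task of the block has delay $1$ on each device that gives it this direction.

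2) \emph{Line test}, always active. Choose uniformly one of the $Hq^{d-1}M_0$ lines that have a possible direction. A task of the block has delay $1$ on each device that gives it this line.

3) \emph{Point test}, active with probability $q^{-m}$. Choose one of the $q^{d+m}$ points uniformly. Independently mark one uniform task in each chain of the block. A marked task has delay $1$ on each device that gives it this point.

4) \emph{Coding frame}, active with probability $1/M_0$. Independently for every chain of every block, draw a uniform linear map $a:\Fq^d\to\Fq^m$ and a uniform polynomial $h$ over $\Fq$ of degree at most $2d-2$. Task $\tau$ of the chain has delay $1$ on device $(w,u)$ exactly when
\begin{equation}
\langle a\rho_\tau,w\rangle+h(\tau)=0.\label{eq:on}
\end{equation}

Let $Y$ be the set of linear maps $y:\Fq^d\to\Fq^m$. The distribution $P_y$ differs from $P_0$ only in that each chain's pair $(a,h)$ is conditioned on
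\[
\phi_y(a,h):=\sum_{\tau=1}^d\big(\langle a\rho_\tau,y\rho_\tau\rangle+h(\tau)\big)\ne0.
\]

A test delays at most one task per chain, so its latency is $0$ or $1$. In the point test, some marked task has point $p$ with probability at least $1-e^{-n(p)/H}\ge\frac12\min\{1,n(p)/H\}$. Given the block, the three tests therefore have expected latencies
\begin{equation}
\frac{n_{\rm dir}}{HM_0},\qquad\frac{n_{\rm line}}{Hq^{d-1}M_0},\qquad\text{at least }\frac{n_{\rm pt}}{2q^dM_0}.\label{eq:tests}
\end{equation}
We now verify the conditions of Lemma~\ref{lm:hide} with $\lambda=A/(16M_0)$.

\emph{Condition (i).} Fix any assignment. If at least half of the blocks are not regular, then (\ref{eq:tests}) gives expected latency at least $\frac14\cdot\frac12\cdot\frac A{2M_0}=\lambda$.

Otherwise at least $W$ blocks are regular. In each, take the $A$ tasks given by Lemma~\ref{lm:struct}. They all satisfy (\ref{eq:on}) if $h=0$ and each of the $d$ columns of $a$ is orthogonal to their labels $w$. This event has probability at least $q^{-(2d-1)(d+1)}\ge1/W$, independently across blocks. So an active coding frame has latency at least $A$ with probability at least $1/2$. The expected latency is at least $A/(8M_0)\ge\lambda$.

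\emph{Condition (ii).} Let $x_y$ place every task $(\sigma,i,\tau)$ on device $(y\rho_\tau,y\sigma)$. All its points and lines lie in the graph of $y$. Each block then has exactly $H$ directions, $Hq^{d-1}$ lines and $q^d$ points. So each test has expected latency $1/M_0$.

In a coding frame, the delayed tasks of a chain are roots of $\tau\mapsto\langle a\rho_\tau,y\rho_\tau\rangle+h(\tau)$. This polynomial has degree at most $2d-2$, and under $P_y$ it is nonzero because $\phi_y\ne0$. Hence
\[
\E_yL(x_y)\le\frac{3+(2d-2)}{4M_0}\le\frac d{M_0}\le\frac\lambda{4\alpha}.
\]

\emph{Condition (iii).} The forms $\phi_y$ all have the same nonzero part in $h$. Their parts in $a$ are distinct, because $\rho_1,\dots,\rho_d$ is a basis. So no two are proportional.

Fix any assignment and any chain. In an active coding frame, the feedback from this chain is the set of vanishing forms among $H$ fixed linear forms in $(a,h)$. This set is determined by any basis chosen from it, since it contains every one of the $H$ forms that lies in its span. Put $n=md$. At most $(H+1)^n\le q^{n/4}$ possible sets have rank at most $n$. Under $P_0$, a union bound over independent $(n+1)$-tuples shows that the rank exceeds $n$ with probability at most $(H/q)^{n+1}\le q^{-7n/8}$.

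Since $|Y|=q^n$, Lemma~\ref{lm:mask} bounds the average distance for this chain by $2q^{-3n/8}$. The chains are independent under both distributions, and the tests have the same law under both. So (iii) holds with
\[
\eta=2Nq^{-3md/8}=2NM_0^{-12k}\le2NM^{-6k}.
\]

Finally, $A\ge256$ and $N\le M$ give $\lambda/(8N\eta)\ge M^{6k-3}\ge M^k$ and $\lambda/2\ge1/M$. Lemma~\ref{lm:hide} completes the proof. \hfill$\square$

\section{Proof of Theorem \ref{th:deep}}
Let $r=\lceil\log k\rceil+4$, and choose a prime $q\in[16\alpha r,32\alpha r]$. For small enough $c$, the hypothesis gives $q^{3r+2}\le N$.

For $0\le j\le r$, $\rho\in\Fq^j$ and $s\in\Fq$, we define a series-parallel graph $\Gamma(\rho,s)$. If $j=r$, it is a single \emph{work task} with position $\rho$ and claim $s$, placed between two terminals of delay zero. If $j<r$, it has one parallel branch for each of the $q^2$ polynomials $p$ of degree at most $2$ with $p(0)+p(1)=s$. That branch is the series composition of the graphs $\Gamma((\rho,\tau),p(\tau))$ over all $\tau\in\Fq$. Compositions identify terminals in the usual way.

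\subsection{Proof of lemma}
\begin{lemma}\label{lm:sumcheck}
Let $g$ be a polynomial on $\Fq^r$ of degree at most $2$ in each variable. Call a work task \emph{slow} if its claim equals the value of $g$ at its position. If $s=\sum_{\beta\in\{0,1\}^{r-j}}g(\rho,\beta)$, some path in $\Gamma(\rho,s)$ has $q^{r-j}$ slow tasks. Otherwise every path has at most $2(r-j)q^{r-j-1}$.
\end{lemma}
\begin{proof}
We use downward induction on $j$. The case $j=r$ is the definition. For $j<r$, let $p^*(\tau)=\sum_{\beta\in\{0,1\}^{r-j-1}}g(\rho,\tau,\beta)$. If $s$ is the correct sum, then $p^*$ indexes a branch, and all $q$ parts of that branch have correct sums.

Otherwise every branch has $p\ne p^*$, so at most two of its parts have correct sums. A path meets at most $q^{r-j-1}$ work tasks in each part. It therefore has at most $2q^{r-j-1}+q\cdot2(r-j-1)q^{r-j-2}$ slow tasks, as claimed.
\end{proof}

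\subsection{Proof of Theorem \ref{th:deep}}
Place $q$ copies of $\Gamma(\emptyset,0)$ in parallel. This uses at most $3q^{3r+1}$ tasks. In both parts we pad to $N$ tasks by appending a chain of delay zero. Each device carries a label $w\in\Fq^m$, with $m$ chosen below, and surplus devices copy a fixed device. Let $Y$ be the set of polynomial maps $\Fq^r\to\Fq^m$ of degree at most $1$ in each variable. Such a map is freely determined by its values on $\{0,1\}^r$, so $|Y|=q^{m2^r}$.

Under $P_0$, each copy independently draws a uniform $a\in Y$ and a uniform scalar polynomial $h$ of degree at most $2$ in each variable. A work task with position $\rho$ and claim $s$ has delay $q^{-r}$ on label $w$ if $\langle a(\rho),w\rangle+h(\rho)=s$. All other delays are zero. Write $g_y=\langle a,y\rangle+h$. Under $P_y$, each copy is conditioned on
\[
\phi_y(a,h):=\sum_{\beta\in\{0,1\}^r}g_y(\beta)\ne0.
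\]

For $z\in Y$, let $x_z$ give label $z(\rho)$ to every work task with position $\rho$, and put all other tasks on a fixed device. Apply Lemma~\ref{lm:sumcheck} with $g=g_z$. A copy has latency $1$ if $\phi_z=0$, and at most $2r/q$ otherwise. Consequently,
\begin{equation}
\E_0L(x_z)\ge1-(1-\tfrac1q)^q\ge\tfrac12,\quad\ \E_yL(x_y)\le\tfrac1{8\alpha}.\label{eq:gap}
\end{equation}
We use Lemma~\ref{lm:hide} with $\lambda=1/2$.

\emph{Part (a).} Let $m=\lfloor\log_qM\rfloor$, so that $q^m\ge\sqrt M$, and let $\cF=\{x_z:z\in Y\}$. Then (\ref{eq:gap}) gives (i) and (ii). The feedback of $x_z$ from a copy depends only on $g_z$. Under $P_0$, the mask $h$ makes $g_z$ independent of $a$. For $y\ne z$,
\[
\phi_y=\sum_\beta g_z(\beta)+\sum_\beta\langle a(\beta),y(\beta)-z(\beta)\rangle,
\]
and the last sum is a nonzero linear form in $a$. So $\phi_y$ is independent of $g_z$, and $P_y^{x_z}=P_0^{x_z}$. Hence (iii) holds with $\eta=1/|Y|\le M^{-8k}$. Finally, $\lambda/(8N\eta)\ge M^{8k}/(16N)\ge M^k$.

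\emph{Part (b).} Let $m=\lfloor\frac12\log_qM\rfloor$, so that $q^m\ge M^{1/4}$. Label the devices by pairs $(w,u)\in\Fq^m\times\Fq^m$. Work tasks ignore $u$.

For each of the $rq^{r-1}$ axis-parallel lines of $\Fq^r$, add a \emph{checker} task of delay zero. It has an edge to every work task whose position lies on that line. The total number of tasks before padding is at most $q^{3r+2}$. Suppose the line runs along coordinate $j$, the checker is on $(w',u')$, and the work task has position $\rho$ and label $w$. In every frame, the edge has delay $0$ if $w=w'+\rho_ju'$, and delay $1$ otherwise.

An assignment that delays some checker edge has latency at least $1$. In any other assignment, the work labels form a function of position that is affine on every axis-parallel line. Interpolating one coordinate at a time shows that this function belongs to $Y$. Conversely, every $x_y$ extends to the checkers with no edge delayed, and then its latency is unchanged. So (\ref{eq:gap}) gives (i) and (ii) for $\cF=[M]^N$.

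For a fixed assignment the edge delays are deterministic, so the feedback from one copy takes at most $2^N\le M$ values. The forms $\phi_y$ share a nonzero part in $h$ and have distinct parts in $a$. Since $|Y|\ge M^{4k}$, Lemma~\ref{lm:mask} gives (iii) with $\eta=qM^{1/2-2k}$. Since $N\ge q\ge80$, we have $16Nq\le2^{N/2}\le\sqrt M$. Hence $\lambda/(8N\eta)\ge M^{2k-1}\ge M^k$. \hfill$\square$

\section{Proof of Theorem \ref{th:upper}}
\emph{Part (a).} Let $S(x)$ be the sum of all delays of $x$. Then $L(x)\le S(x)\le\kappa L(x)$. Apply (\ref{eq:abl}) to $S$, with $p=N+|\cE|$ and $n\le pM^2$.

\emph{Part (b).} A uniform assignment reveals any given execution delay with probability $1/M$, and any given transmission delay with probability $1/M^2$. Summing along a longest path of $x$ gives the first of the bounds
\[
L_t(x)/\alpha\le\E\hat L_t(x)\le L_t(x),\qquad\E\hat L_t(x)^2\le4N^2/\gamma.
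\]
The other two follow from $L'\le L_t\le2N$. Also, $\hat L_t$ is independent of $p_t$. For nonnegative losses and every $x$, exponential weights satisfies the standard inequality \cite{bcb}
\[
\sum_tp_t\cdot\hat L_t\le\sum_t\hat L_t(x)+\frac{N\ln M}\theta+\frac\theta2\sum_tp_t\cdot\hat L_t^2.
\]
Take expectations, optimize $\theta$, and add the cost of the probing frames. The $\alpha$-regret is at most
\[
2N\gamma T+2\alpha N\sqrt{2TN\ln M/\gamma}.
\]
Choose $\gamma=(\alpha^2N\ln M/T)^{1/3}$. If this exceeds $1$, the trivial bound $2NT$ suffices. \hfill$\square$

\begin{thebibliography}{20}
\bibitem{kao} Y.-H. Kao, K. Wright, B. Krishnamachari, and F. Bai, ``Online learning for wireless distributed computing,'' arXiv:1611.02830, 2016.
\bibitem{hermes} Y.-H. Kao, B. Krishnamachari, M.-R. Ra, and F. Bai, ``Hermes: Latency optimal task assignment for resource-constrained mobile computing,'' \emph{IEEE Trans. Mobile Comput.}, 2017.
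\bibitem{auer} P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, ``The nonstochastic multiarmed bandit problem,'' \emph{SIAM J. Comput.}, 2002.
\bibitem{abl} J.-Y. Audibert, S. Bubeck, and G. Lugosi, ``Regret in online combinatorial optimization,'' \emph{Math. Oper. Res.}, 2014.
\bibitem{maiti} A. Maiti, Z. Fan, K. Jamieson, L. J. Ratliff, and G. Farina, ``Efficient near-optimal algorithm for online shortest paths in directed acyclic graphs with bandit feedback against adaptive adversaries,'' arXiv:2504.00461, 2025.
\bibitem{wchen} W. Chen, W. Hu, F. Li, J. Li, Y. Liu, and P. Lu, ``Combinatorial multi-armed bandit with general reward functions,'' in \emph{NIPS}, 2016.
\bibitem{agarwal} A. Agarwal, R. Ghuge, V. Nagarajan, and Z. Zhuo, ``Semi-bandit learning for monotone stochastic optimization,'' arXiv:2312.15427.
\bibitem{aoki} S. Aoki and A. Nakamura, ``Selecting $k$ paths with the minimum longest path length in the stochastic semi-bandit setting,'' arXiv:2609.14557, 2026.
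\bibitem{sjr} M. Simchowitz, K. Jamieson, and B. Recht, ``Best-of-K bandits,'' in \emph{COLT}, 2016.
\bibitem{chw} X. Chen, Y. Han, and Y. Wang, ``Adversarial combinatorial bandits with general non-linear reward functions,'' in \emph{ICML}, 2021.
\bibitem{shamir} A. Shamir, ``How to share a secret,'' \emph{Commun. ACM}, 1979.
\bibitem{blum} A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich, ``Weakly learning DNF and characterizing statistical query learning using Fourier analysis,'' in \emph{STOC}, 1994.
\bibitem{rs} R. Raz and S. Safra, ``A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP,'' in \emph{STOC}, 1997.
\bibitem{gk} L. Guth and N. H. Katz, ``Algebraic methods in discrete analogs of the Kakeya problem,'' \emph{Adv. Math.}, 2010.
\bibitem{lfkn} C. Lund, L. Fortnow, H. Karloff, and N. Nisan, ``Algebraic methods for interactive proof systems,'' \emph{J. ACM}, 1992.
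\bibitem{aw} S. Aaronson and A. Wigderson, ``Algebrization: A new barrier in complexity theory,'' \emph{ACM Trans. Comput. Theory}, 2009.
\bibitem{ar} A. Abboud and A. Rubinstein, ``Fast and deterministic constant factor approximation algorithms for LCS imply new circuit lower bounds,'' in \emph{ITCS}, 2018.
\bibitem{cglrr} L. Chen, S. Goldwasser, K. Lyu, G. N. Rothblum, and A. Rubinstein, ``Fine-grained complexity meets IP = PSPACE,'' in \emph{SODA}, 2019.
\bibitem{kkl} S. M. Kakade, A. T. Kalai, and K. Ligett, ``Playing games with approximation algorithms,'' \emph{SIAM J. Comput.}, 2009.
\bibitem{bcb} S. Bubeck and N. Cesa-Bianchi, ``Regret analysis of stochastic and nonstochastic multi-armed bandit problems,'' \emph{Found. Trends Mach. Learn.}, 2012.
\end{thebibliography}
\end{document}
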